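\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\e}{\varepsilon}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ba}{\boldsymbol{a}}
\DeclareMathOperator{\Ln}{Ln}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Hypothesis Test for the Size of a Defective Set\\ over Regular Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a group test over a symmetric multiple-access channel, each defective item sends a prescribed symbol or stays silent, and the output is a function of the numbers of symbols of each kind. We call the channel regular if a finite automaton can compute this function. Examples are the disjunctive channel, the A channel, threshold tests, the collision channel and modular adders. We test the hypothesis that there are at most $s$ defectives against the alternative that there are between $s+c$ and $3s$, where $1\le c\le s$, with error probability $\e\le1/3$. For every non-constant regular channel, large $s$ and a population of at least $Cs^2/\e$ items, the optimal number of non-adaptive tests has order
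$$
s\ln\Big(1+\frac{s}{c^2}\ln\frac1\e\Big)+\frac sc\ln\frac1\e,
$$
with constants depending only on the channel. Feedback splits these channels into two classes, described by an explicit criterion. In the first class, which contains the disjunctive and A channels, adaptive strategies gain at most a constant factor. In the second class, for fixed $\e$ and $c\le\sqrt s$, the optimal number of tests in $r$ stages has order $s$ times the $r$-fold iterated logarithm of $s/c^2$, truncated below at one.
\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman~\cite{dor}, learns about a small set of defective items in a large population by examining pools. The same model describes users who share a communication channel. The defectives are the active users, a test is a time slot, and the response is the channel output. In the classical disjunctive channel the output only tells whether somebody has transmitted. Other receivers report the set of frequencies in use~\cite{cw}, detect collisions~\cite{cap,tm}, or react only above a threshold~\cite{dam}. Often the first question is how many defectives there are. We determine how the cost of answering it depends on the channel and on the number of testing stages.

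\subsection{Related work}
Most work on counting defectives concerns the disjunctive channel. Non-adaptive estimation within a constant factor is studied in~\cite{dm,bchho}, adaptive estimation in~\cite{fal}, and exact adaptive counting in~\cite{cheng,bsh}.

Our starting point is the paper of D'yachkov, Polyanskii, Shchukin and Vorobyev~\cite{dpsv}. They test ``at most $s$ defectives'' against ``at least $s+c$ defectives'' and show that the number of non-adaptive tests need not grow with the population. They close with two problems: to remove the gap between their lower and upper bounds, and to treat other multiple-access channels, the A channel in particular. The same promise problem appears in query complexity as gapped group testing~\cite{abrw}. Its version for parity tests is tied to the communication complexity of the Hamming distance~\cite{bgmw,sag,hr}. These bounds are recalled in Section~\ref{secRelated}.

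\subsection{Our contribution}
We solve both problems of~\cite{dpsv} up to constant factors, for large $s$, gaps $c\le s$ and large populations. The solution covers every non-constant symmetric channel whose output is computed by a finite automaton. For a general channel we assume that there are at most $3s$ defectives. For the disjunctive and A channels this assumption is not needed.

First, all these channels require the same order of non-adaptive tests, for every gap and every error probability at most $1/3$. Second, the value of feedback depends on a single property of the channel, the ability to detect collisions. Without this property, no number of stages changes the order. With it, for fixed error probability and $c\le\sqrt s$, each additional stage replaces the cost per defective by its logarithm, until that cost is constant.

The main work is in the converse bounds. We view the accumulated input of the channel as a random walk with one step per defective. If there are few tests, the walk can often make a short loop, which increases the number of defectives and leaves all outputs unchanged. A martingale argument shows that the length of such a walk cannot be located accurately. Loops always exist when the channel does not detect collisions. For the other channels we show, stage by stage, how many loops survive.

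\subsection{Application}
In a random access system, the size test decides whether the current load exceeds the design load. Our criterion tells when feedback is worth providing for this purpose. In multimedia fingerprinting, the test for the A channel estimates the size of a coalition, as proposed in~\cite{dpsv}. In screening, threshold tests model assays that need several positive samples to react.

\subsection{Outline}
Section~\ref{secSetup} defines the model, and Section~\ref{secRelated} reviews the known bounds. The results are stated in Section~\ref{secMain} and proved in Section~\ref{secProofs}. Section~\ref{secFinal} lists open questions.

\section{Problem setup}\label{secSetup}
\subsection{Notation}
We write $[t]\eq\{1,\dots,t\}$ and $\Ln x\eq\max\{1,\ln x\}$. The $r$-fold iterate of $\Ln$ is $\Ln^{(r)}$, and $\Ln^{(\infty)}x\eq1$. Unless stated otherwise, all constants, including those in $O$, $\Omega$ and $\Theta$, depend only on the channel.

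\subsection{Group testing over a symmetric channel}
There are $t$ items and an unknown set $\S\subseteq[t]$ of defectives. A \emph{channel} with $q$ input symbols is a function $f$ on $\mathbb Z_{\ge0}^q$. A \emph{test} assigns to each item either a symbol $h\in[q]$ or silence. Its output is $f(\n)$, where $n_h$ is the number of defectives that were assigned $h$. Let $\be_h$ be the $h$th unit vector.

\begin{definition}\label{defReg}
A channel is \emph{regular} if there is an integer $m\ge1$ such that
\begin{equation}\label{period}
f(\n+m\be_h)=f(\n)
\end{equation}
whenever $n_h\ge m$. A regular channel is \emph{blind} if \eqref{period} holds whenever $n_h\ge1$. Otherwise it \emph{detects collisions}.
\end{definition}

Regularity means that a finite automaton reading the transmitted symbols can compute the output. A blind channel never tells one sender of a symbol from $m+1$ senders. This property does not depend on the admissible value of $m$ that is chosen.

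\begin{example}
The disjunctive channel $f(n)=\min\{n,1\}$, the modular adder $f(n)=n\bmod m$ and the A channel $f(\n)=\{h:n_h>0\}$ are blind. The collision channel $f(n)=\min\{n,2\}$ detects collisions. So does the threshold channel that reports whether $n\ge u$, for any fixed $u\ge2$. The adder $f(n)=n$ is not regular, and it counts the defectives in one test.
\end{example}

\subsection{Hypothesis testing model}
For integers $1\le c\le s$, consider
$$
H_0:\ |\S|\le s,\qquad\qquad H_1:\ s+c\le|\S|\le3s.
$$
An \emph{$r$-stage strategy} performs $r$ batches of tests and then accepts one hypothesis. It may be randomized, and each batch may depend on the earlier outputs.

\begin{definition}
$N_r=N_r(f,t,s,c,\e)$ is the least $N$ for which some $r$-stage strategy always uses at most $N$ tests and errs with probability at most $\e$ on every set satisfying $H_0$ or $H_1$. The value $r=1$ is the non-adaptive case, and $r=\infty$ is the fully adaptive case.
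\end{definition}

\begin{remark}
In~\cite{dpsv} the testing matrix is fixed, and $\S$ is uniform among the sets of its size. A random permutation of the columns turns such a matrix into a strategy in our sense, so our lower bounds apply to that model. Our non-adaptive constructions have independent identically distributed columns and a fixed decision rule. Hence fixed matrices with the corresponding column frequencies attain the same error probabilities as $t\to\infty$.
\end{remark}

\begin{remark}
Some upper limit on $|\S|$ is necessary for a general channel. If the output only tells whether $n=1$, a bounded number of tests cannot separate the empty set from sets of all large sizes as $t\to\infty$.
\end{remark}

\section{Related Results}\label{secRelated}
The results in this section are given for comparison and are not used in our proofs.

\subsection{The disjunctive channel}
For large $t$ and small $\e$, the bounds of~\cite{dpsv} are
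\begin{equation}\label{old}
N_1=\Omega\Big(\frac sc\ln\frac1\e\Big),\qquad N_1=O\Big(\frac{s^2}{c^2}\ln\frac1\e\Big).
\end{equation}
The upper bound uses the weight decision rule, which compares the number of positive outputs with a threshold. For fixed $\e$, Ambainis, Belovs, Regev and de Wolf~\cite{abrw} place the adaptive complexity between $\Omega(\min\{s,s^2/c^2\})$ and $O(\min\{s\ln s,s^2/c^2\})$. Bshouty et al.~\cite{bsh} count $s$ defectives exactly with $(1+o(1))s\log_2(s/\e)$ adaptive tests, and they prove a lower bound of order $s\ln(1/\e)$. For large gaps, a lower bound of the same form as the upper bound in~\eqref{old} is known for sketches that count distinct elements~\cite{jw}.

\subsection{Parity tests}
For the adder modulo $2$, $c=1$ and fixed $\e$, the non-adaptive complexity is $\Theta(s\ln s)$~\cite{bgmw}. Sa\u{g}lam~\cite{sag} proved the bound $\Omega(s\ln(s/\e))$ for $s^2<\e t$, for adaptive parity tests and even for two-party protocols. Together with the simulation of equality queries in~\cite{hr}, this also settles $c=1$ for the disjunctive channel.

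Sa\u{g}lam lengthens a conditioned random walk by inserting a backward and a forward step. Our loops are inspired by this idea. His argument needs a reversible walk, which is not available for the adder modulo $3$ or for threshold tests.

\subsection{The collision channel}
The tree algorithms of~\cite{cap,tm} count $s$ users in $O(s)$ slots on average. Harms and Riazanov~\cite{hr} use a similar procedure to separate equality queries from queries for Hamming distance one. Their separation is the closest precedent for our two classes of channels. A trade-off of the form $s\log^{(r)}s$ is known for $r$-round protocols for sparse set disjointness~\cite{st}.

\section{Main Results}\label{secMain}
Define
$$
T\eq s\ln\Big(1+\frac{s}{c^2}\ln\frac1\e\Big)+\frac sc\ln\frac1\e,
\qquad
T_r\eq\min\Big\{\frac{s^2}{c^2},\ s\Ln^{(r)}\frac s{c^2}\Big\}.
$$
In all statements of this section, the channel is non-constant, $s\ge s_0$, $1\le c\le s$, $0<\e\le1/3$ and $1\le r\le\infty$. The constants $s_0$ and $C$ depend only on the channel.

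\subsection{Lower bounds on the number of tests}
\begin{theorem}\label{thLower}
Let the channel be regular, and let $t\ge Cs^2/\e$.

$(a)$ $N_1=\Omega(T)$.

$(b)$ If the channel is blind, then $N_\infty=\Omega(T)$.

$(c)$ $N_r=\Omega(T_r)$, uniformly in $r$.
\end{theorem}

\subsection{Upper bounds on the number of tests}
\begin{theorem}\label{thUpper}
Let $t$ be arbitrary.

$(a)$ $N_1=O(T)$, whether or not the channel is regular.

$(b)$ If the channel is regular and detects collisions, then $N_r=O(T_r)$. Here the constant depends on the channel and on $\e$, but not on $r$.
\end{theorem}

\subsection{Classification of channels}
The two theorems give the following answer.

\begin{corollary}
Let the channel be regular, and let $t\ge Cs^2/\e$. Then $N_1=\Theta(T)$. If the channel is blind, then $N_r=\Theta(T)$ for all $r$. If it detects collisions and $\e$ is fixed, then $N_r=\Theta(T_r)$ for all $r$.
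\end{corollary}

For example, for $c=1$ and fixed $\e$ the orders are as follows.
\begin{center}
\begin{tabular}{l|cccc}
Channel & $r=1$ & $r=2$ & $r=3$ & $r=\infty$\\ \hline
disjunctive, A, modular adder & $s\ln s$ & $s\ln s$ & $s\ln s$ & $s\ln s$\\
collision, threshold $u\ge2$ & $s\ln s$ & $s\ln\ln s$ & $s\ln\ln\ln s$ & $s$
\end{tabular}
\end{center}

\begin{remark}
The upper bound in~\eqref{old} has the right order when $\ln(1/\e)\le c^2/s$, and the lower bound has the right order when $\ln(1/\e)\ge c\ln(2s/c)$. For $c=1$ and fixed $\e$, neither has.
\end{remark}

\begin{remark}
For the disjunctive channel, the restriction $|\S|\le3s$ can be dropped. Indeed, $O(\ln(1/\e))=O(T)$ further tests with the weight decision rule separate $|\S|\le s$ from $|\S|>3s$. The A channel is usually defined with $q\ge2$ and without silence. That version simulates the disjunctive channel and is simulated by our version. Its complexity is therefore $\Theta(T)$ for every $r$, with or without the restriction.
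\end{remark}

\section{Proofs of Main Results}\label{secProofs}
In Sections~\ref{secWalk}--\ref{secLower} the channel is regular, $m$ is as in Definition~\ref{defReg}, and $s$ is sufficiently large.

\subsection{Strategies as random walks}\label{secWalk}
Put $a=1$ if the channel is blind and $a=m$ otherwise. Let $M=\{0,1,\dots,a+m-1\}$, with the addition in which $a+m$ is identified with $a$. The output of a test depends only on the images of its $q$ counts in $M$. For a list of $N$ tests, the column of an item is thus an element of $G\eq M^{qN}$. The outputs are determined by the sum of the defective columns. Shorter lists are padded with empty tests. We have
$$
qN\le\log_2|G|=O(N),\qquad 2mx=mx\quad\text{for all }x\in G.
$$
For a blind channel, moreover, $x+mx=x$.

We say that $z$ \emph{absorbs} $x$ if $z+mx=z$. This holds exactly when $z$ is at least $a$ in every coordinate where $x$ is nonzero. In that case every $z+z'$ also absorbs $x$.

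A \emph{system} is a finite family of triples $(\omega_o,\mu_o,A_o)$. Here $\mu_o$ is a probability distribution on $G$, $A_o\subseteq G$, and the weights $\omega_o>0$ satisfy $\sum_o\omega_o\le|G|$. For \emph{steps} $\xi_1,\xi_2,\ldots\in G$, put $Z_i\eq\xi_1+\dots+\xi_i$ and define the measure
$$
\PP_k(o,\xi_1,\dots,\xi_k)\eq\omega_o\,\mu_o(\xi_1)\cdots\mu_o(\xi_k)\,\mathbf 1\{Z_k\in A_o\}.
$$
Let $P_k$ be its total mass, and let $Q_k\eq\PP_k/P_k$ when $P_k>0$. Let $p_n$ be the law of a sum of $n$ independent steps with law $\mu_o$, and put $v_n(z)\eq p_n\{w:z+w\in A_o\}$. The dependence of $p_n$ and $v_n$ on $o$ is suppressed.

A strategy with $N$ tests is a mixture of finitely many decision trees, each with at most $|G|$ leaves. We run it on $k$ defectives drawn independently and uniformly from $[t]$, counted with multiplicity. This gives two kinds of systems.

\emph{The accepting system.} The index $o$ is a tree together with a leaf that accepts $H_0$, and $\omega_o$ is the probability of the tree. The law $\mu_o$ is that of the column of a random item for the tests on the path to the leaf. The set $A_o$ consists of the sums that produce the outputs on this path. Then $P_k$ is the probability of accepting $H_0$. For a non-adaptive strategy we merge the accepting leaves of each tree, so that $\sum_o\omega_o\le1$.

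\emph{The system of stage $j$.} The index $o$ is a tree together with the outputs of the first $j-1$ stages, and $\omega_o$ is again the probability of the tree. The law $\mu_o$ refers to the tests of the first $j$ stages, and $A_o$ prescribes the outputs of the first $j-1$ stages. Here $P_k=1$ for all $k$.

Both definitions remain valid if one step is a batch of $\rho$ independent items.

Fix $b\eq\lfloor s/(40m)\rfloor$. A \emph{block} is a set of $b$ step indices. Given an integer $J\ge1$ and $\lambda>1$, we say that a block with sum $w$ \emph{hides} $y\in G$ at level $\lambda$ if
$$
\sum_{w':\,w'+y=w+y}p_b(w')\le\lambda\,p_{b+J}(w+y).
$$
The element $y$ will always be a sum of $J$ steps, so $J$ is clear from the context. The condition depends on $w$ only through $w+y$. Hence, for $W\sim p_b$ and all fixed $y,z$,
\begin{equation}\label{hide}
\Pr\{W+y=z,\ W\text{ hides }y\}\le\lambda\,p_{b+J}(z).
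\end{equation}
Thus, at the price of a factor $\lambda$, a block to which $y$ has been added can be replaced by $b+J$ independent steps.

\begin{lemma}\label{lemHide}
Consider a system with $P_k>0$. Let $W$ be the sum of a block and $Y$ the sum of $J$ other steps. Then
$$
Q_k\{W\text{ does not hide }Y\text{ at level }\lambda\}\le\frac{1+(J/b)\ln(|G|^2/P_k)}{\ln\lambda}.
$$
\end{lemma}
\begin{proof}
Condition on $o$ and $V=W+Y$. The $b+J$ steps are then distributed as independent steps conditioned on having sum $V$. The relative entropy of this law with respect to the product law is $\ln(1/p_{b+J}(V))$. The steps contain $\lfloor(b+J)/J\rfloor\ge b/J$ disjoint groups of size $J$, and the sum of each group has the law
$$
\nu(y)=\frac{p_J(y)}{p_{b+J}(V)}\sum_{w:\,w+y=V}p_b(w).
$$
Relative entropy with respect to a product law is superadditive and does not increase under maps. Therefore
$$
D(\nu\|p_J)\le(J/b)\ln(1/p_{b+J}(V)).
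$$
The block fails to hide $Y$ exactly when $\ln(\nu(Y)/p_J(Y))>\ln\lambda$. The negative part of this logarithm has mean at most $1$, so its positive part has mean at most $1+D(\nu\|p_J)$. Finally,
$$
\E_{Q_k}\frac1{p_{b+J}(V)}\le\frac{|G|}{P_k}\sum_o\omega_o\le\frac{|G|^2}{P_k}.
$$
The inequalities of Jensen and Markov complete the proof.
\end{proof}

\subsection{Loops prevent accurate testing}
Put $i_0\eq\lceil s/8\rceil$. Among the first $i_0$ steps, fix $2m+1$ disjoint blocks: the \emph{free} block $[b]$, then $m$ \emph{host} blocks and $m$ \emph{early} blocks. Among the steps with indices in $(s/4,s/2]$, fix $m$ disjoint \emph{late} blocks. For $k\ge s/2$ and a level $\lambda$, define
$$
I\eq\{n\in[b]:\ Z_{i_0}\text{ absorbs }\xi_n,\text{ and every early and late block hides }\xi_n\text{ at level }\lambda\}.
$$
Let $\ell_0$ be a sufficiently large integer constant.

\begin{lemma}\label{lemLoop}
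Let $\ell_0\le\ell\le c\le s$ and $\tau>0$. Consider a system with $P_k\le1$ for all $k$, with $P_k\ge1/2$ for $k\le s$, and with $P_k\le e^{-\ell}$ for $s+c\le k<s+c+m$. Suppose that
$$
Q_k\{|I|\ge\tau b\}\ge1/2\qquad\text{whenever }s/2\le k\le2s\text{ and }P_k>e^{-\ell}.
$$
Then $s\ell/c^2\le3600\,\lambda^m/\tau$.
\end{lemma}
\begin{proof}
\emph{Step 1: a walk of random length.}
Let $\K=\{s-\lfloor c/2\rfloor,\dots,s+c+m-1\}$. The set $\K\cup(\K-m)$ lies in an interval of length $2c$. For $\ell/(8c)\le\theta\le\ell/(4c)$, put
$$
\Sigma\eq\sum_{k\in\K}e^{\theta(k-s)}P_k,\qquad\pi(k)\eq e^{\theta(k-s)}P_k/\Sigma.
$$
The terms with $k\le s$ give $\Sigma\ge(1-e^{-\theta c/2})/(2\theta)\ge c/\ell$. Consequently,
\begin{equation}\label{tails}
\pi(k)\le\frac\ell c\,e^{-\ell/16}\qquad\text{if }k\le s-c/2,\text{ or if }k\in\K\text{ and }P_k\le e^{-\ell}.
\end{equation}
Let $K\in\K$ have law $\pi$. The derivative of its mean with respect to $\theta$ is its variance, and the mean varies by at most $2c$. We can therefore fix $\theta$ so that $\operatorname{Var}K\le16c^2/\ell$.

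Given $K$, draw $(o,\xi_1,\dots,\xi_K)$ from $Q_K$. In the rest of the proof, $\Pr$ and $\E$ refer to this experiment. For $i\le s/2$ we have $\E[K\mid o,\xi_1,\dots,\xi_i]=\Phi_i(Z_i)$, where
$$
\Phi_i(z)\eq\frac{\sum_{k\in\K}k\,e^{\theta k}v_{k-i}(z)}{\sum_{k\in\K}e^{\theta k}v_{k-i}(z)}.
$$
This is a martingale. So the numbers $d_i\eq\E(\Phi_{i+1}(Z_{i+1})-\Phi_i(Z_i))^2$ satisfy
\begin{equation}\label{energy}
\sum_{i\le s/3}d_i\le16c^2/\ell.
\end{equation}

\emph{Step 2: a delay of $m$ steps increases $\Phi$ by about $m$.}
Let $i_0\le i\le s/4$. The number $\Phi_{i+m}(z)-m$ is given by the formula for $\Phi_i(z)$ with $\K$ replaced by $\K-m$. Let $\Delta$ be the symmetric difference of these two sets. Whenever both values are defined,
$$
|\Phi_{i+m}(z)-\Phi_i(z)-m|\le R_i(z)\eq2c\,\frac{\sum_{k\in\Delta}e^{\theta k}v_{k-i}(z)}{\sum_{k\in\K}e^{\theta k}v_{k-i}(z)},
$$
because the last fraction bounds the total variation distance between the two laws of $k$. All $2m$ elements of $\Delta$ satisfy~\eqref{tails}. Hence
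\begin{equation}\label{delay}
\E R_i(Z_i)\le2c\sum_{k\in\Delta}\pi(k)\le4m\ell e^{-\ell/16}\le m/20.
\end{equation}

\emph{Step 3: each step of a loop is a likely step of the walk.}
Let $\mathcal E$ be the event that $P_K>e^{-\ell}$ and $|I|\ge\tau b$. By~\eqref{tails} and the hypothesis, $\Pr\{\mathcal E\}\ge1/4$. On $\mathcal E$, choose $n$ uniformly from $I$ and put $X=\xi_n$. Then $Z_i$ absorbs $X$, so the path $Z_i,Z_i+X,\dots,Z_i+mX$ is a loop. We claim that, for $0\le j<m$,
\begin{equation}\label{dom}
\Pr\{\mathcal E,\ o,\ Z_i=z,\ X=x\}\le\frac{\lambda^m}{\tau}\Pr\{o,\ Z_{i+j}=z+jx,\ \xi_{i+j+1}=x\}.
\end{equation}
We may assume that $z$ absorbs $x$. Only values $K=k<s+c$ contribute to the left side, and for them $k+m\in\K$. By symmetry of the free steps, the contribution of $k$ is at most
$$
\frac{e^{\theta(k-s)}}{\tau\Sigma}\,\PP_k\{o,\ Z_i=z,\ \xi_1=x,\ 1\in I\}
\le\frac{e^{\theta(k-s)}}{\tau\Sigma}\,\omega_o\,\mu_o(x)\,\alpha\alpha'.
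$$
Here $\alpha$ and $\alpha'$ are the probabilities, for independent steps with law $\mu_o$, of the events
\begin{gather*}
\{x+\xi_2+\dots+\xi_i=z,\text{ and the early blocks hide }x\},\\
\{z+\xi_{i+1}+\dots+\xi_k\in A_o,\text{ and the late blocks hide }x\}.
\end{gather*}
Add $x$ to $j+1$ early blocks and to $m-j-1$ late blocks. By~\eqref{hide} and the identity $z+mx=z$,
$$
\alpha\le\lambda^{j+1}p_{i+j}(z+jx),\qquad
\alpha'\le\lambda^{m-j-1}v_{k+m-i-j-1}(z+(j+1)x).
$$
Since $\theta>0$, the resulting bound is at most the contribution of $K=k+m$ to the right side of~\eqref{dom}. This proves the claim.

\emph{Step 4: comparison.}
By~\eqref{delay},
$$
\E[\Phi_{i+m}(Z_i)-\Phi_i(Z_i);\,\mathcal E]\ge m/4-m/20=m/5.
$$
On $\mathcal E$, this difference is the sum of the $m$ increments of $\Phi$ along the loop. All of them are defined, by~\eqref{dom}. For fixed $x$ and $j$, the map $z\mapsto z+jx$ is injective on the elements that absorb $x$, since adding $(m-j)x$ inverts it. The Cauchy--Schwarz inequality and~\eqref{dom} therefore give
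$$
\frac{m^2}{25}\le\frac{m\lambda^m}{\tau}\sum_{j=0}^{m-1}d_{i+j}.
$$
Sum this over the values $i_0\le i\le s/4$, of which there are at least $s/9$, and use~\eqref{energy}. We obtain $s/225\le16c^2\lambda^m/(\ell\tau)$.
\end{proof}

\subsection{Existence of loops}
The next lemma is a switching argument. It uses the host blocks to make some free steps absorbed. If $I$ were small, these steps could be recognized afterwards, and this is incompatible with~\eqref{hide}.

Let $C_1$ be a sufficiently large constant. For $L\ge1$ and $0<\beta\le1/2$, put
\begin{equation}\label{param}
\lambda\eq e^{C_1L/\beta},\qquad\tau\eq\lambda^{-4m}.
\end{equation}
Note that $\lambda^m/\tau\le\tau^{-2}$ and $\tau\le\beta/(4mC_1L)$.

\begin{lemma}\label{lemPlant}
Consider a system, sets $A'_o\subseteq G$, and integers $k\ge s/2$ and $J\ge1$ such that
$$
L\ge1+\frac1s\ln\frac{|G|^2}{P_k},\qquad J\le\tau^2s,\qquad P_k\ge e^{-J},\qquad
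\sum_o\omega_o\,p_{k+mJ}(A'_o)\le e^J.
$$
Let $U$ be an independent uniformly random $J$-subset of $[b]$, and let $Y=\sum_{n\in U}\xi_n$. Then, under $Q_k$, the event
$$
\{Z_k+mY\in A'_o\ \text{ and }\ |I|<\tau b\}
$$
has probability at most $\beta$.
\end{lemma}
\begin{proof}
Suppose that the probability exceeds $\beta$. Add $Y$ to the sum of each of the $m$ host blocks. Let $I'$ be the set $I$ of the modified configuration, that is, with $Z_{i_0}+mY$ in place of $Z_{i_0}$. We exclude three events, each of probability at most $\beta/4$.

The first is that some host block fails to hide $Y$ at level $\lambda^J$. The second is that, for more than half of the indices $n\in U$, some early or late block fails to hide $\xi_n$ at level $\lambda$. By Lemma~\ref{lemHide} and Markov's inequality, both have probability $O(L/\ln\lambda)=O(\beta/C_1)$.

The third is that $|I'\setminus I|>\tau b$. If $n'\in I'\setminus I$, then for some $n\in U$ the steps $\xi_n$ and $\xi_{n'}$ are both nonzero in a coordinate where $Z_{i_0}$ is less than $a$. Fewer than $m$ free steps are nonzero in any such coordinate. So at most $m^2qN$ pairs $(n,n')\in[b]^2$ have this property, and $\E|I'\setminus I|\le m^2qNJ/b$. The third event thus has probability at most $m^2qNJ/(\tau b^2)=O(L\tau)=O(\beta/C_1)$.

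The element $Z_{i_0}+mY$ absorbs $\xi_n$ for every $n\in U$. Hence, on a set of $\PP_k$-measure at least $\beta e^{-J}/4$ (averaged over $U$), all host blocks hide $Y$ and
\begin{equation}\label{image}
\text{the modified total lies in }A'_o,\qquad|I'|\le2\tau b,\qquad|U\cap I'|\ge J/2.
\end{equation}

We now bound this measure from above. Drop the condition $Z_k\in A_o$, and fix $o$, $U$ and the steps outside the host blocks. Conditions~\eqref{image} depend on the host blocks only through their modified sums. By~\eqref{hide}, at the price of a factor $\lambda^{mJ}$, we may replace these sums by independent sums of $b+J$ steps. After the replacement, the total has law $p_{k+mJ}$, and $U$ is independent of the total and of $I'$. Given $|I'|\le2\tau b$, the last condition in~\eqref{image} has probability at most $2^J(2\tau)^{J/2}$. Therefore
$$
\beta e^{-J}/4\le\lambda^{mJ}e^J(8\tau)^{J/2}.
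$$
It follows that $\beta/4\le(21\lambda^{-m})^J\le21/\lambda$, which is false for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thLower}}\label{secLower}
\begin{proof}
Put $\ell=\max\{\ell_0,\ln(1/\e)\}$ for claims $(a)$ and $(b)$, and $\ell=\ell_0$ for claim $(c)$. A majority vote over a constant number of parallel copies reduces the error probability to $e^{-\ell}/2$ and keeps the number of stages. For $t\ge Cs^2/\e$, a sample of at most $3s$ items contains a repetition with probability at most $e^{-\ell}/2$. So we may assume that the accepting system satisfies
\begin{equation}\label{acc}
P_k\ge1-e^{-\ell}\quad(k\le s),\qquad P_k\le e^{-\ell}\quad(s+c\le k\le3s).
\end{equation}
Write $\Gamma\eq s\ell/c^2$, and let $\Gamma_0$ be a sufficiently large constant.

\emph{Step 1: $N=\Omega(s\ell/c)$ in cases $(a)$ and $(b)$.}
Let $J=\lceil c/(4m)\rceil$ and $k^*=s+4mJ\in[s+c,3s]$. In a system with $P_k\ge1/2$, Lemma~\ref{lemHide} gives a level with $\ln\lambda=O(1+cN/s)$ at which $5m$ given blocks all hide a sum $Y$ of $J$ other steps with probability at least $1/2$.

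In case $(b)$, apply this to the accepting system with $k=s$, and add $Y$ to $4m$ disjoint blocks. The total does not change, because $Y+4mY=Y$. So~\eqref{hide} gives $P_s/2\le\lambda^{4m}P_{k^*}$.

In case $(a)$, apply it to the system of stage $1$. Let $Z$ be a sum of $s-mJ$ steps that contain $5m$ disjoint blocks, and let $Y$ be a sum of $J$ further steps. The element $Z+mY=Z+5mY$ is either rejected or accepted. In the first case add $Y$ to $m$ blocks, and in the second case to $5m$ blocks. Then~\eqref{hide} gives
$$
1/2\le\lambda^m(1-P_s)+\lambda^{5m}P_{k^*}.
$$
In both cases~\eqref{acc} yields $\ell=O(1+cN/s)$. This suffices, since $\ell\ge\ell_0$.

\emph{Step 2: the case $\ell\le c$ and $\Gamma\ge\Gamma_0$.}
Here $\ell\le c\le s/\Gamma$, and we use~\eqref{acc} only for $k<s+c+m$. Put $L=2+2s^{-1}\ln|G|=O(1+N/s)$. This value satisfies the condition on $L$ in Lemma~\ref{lemPlant} whenever $P_k>e^{-\ell}$.

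\emph{(i) Every strategy has $N=\Omega(s)$.} Suppose that $\ln|G|\le\gamma s$ for a small constant $\gamma$. Then we may use the values $L=3$ and $\beta=1/2$ in~\eqref{param}, so that $\tau$ is a constant. Apply Lemma~\ref{lemPlant} to the accepting system with $A'_o=G$ and
$$
J=\lceil\ell+\ln|G|\rceil\le(2/\Gamma_0+\gamma)s\le\tau^2s.
$$
It verifies the hypothesis of Lemma~\ref{lemLoop}. So $\Gamma\le3600\tau^{-2}$, which contradicts $\Gamma\ge\Gamma_0$.

In view of (i), we have $L=O(N/s)$ in the rest of Step 2.

\emph{(ii) A non-adaptive strategy has $N=\Omega(s\ln\Gamma)$.} Take $\beta=1/2$ in~\eqref{param}, and suppose that $\Gamma>3600\tau^{-2}$. Then $J=\lceil\ell\rceil\le2s/\Gamma\le\tau^2s$. Since $\sum_o\omega_o\le1$, Lemma~\ref{lemPlant} applies with $A'_o=G$, and Lemma~\ref{lemLoop} gives a contradiction. Hence $\ln\Gamma=O(L)$.

\emph{(iii) For a blind channel, every strategy has $N=\Omega(s\ln\Gamma)$.} Since $x+mx=x$, the sum $Z_{i_0}$ absorbs every free step. By Lemma~\ref{lemHide}, there is a level $\lambda=e^{O(L)}$ for which $\E_{Q_k}(b-|I|)\le b/4$ whenever $P_k>e^{-\ell}$. So Lemma~\ref{lemLoop} applies with $\tau=1/2$, and again $\ln\Gamma=O(L)$.

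\emph{(iv) An $r$-stage strategy has $N=\Omega(s\Ln^{(r)}\Gamma)$.} For $r=\infty$ this is (i). For finite $r$, define $\lambda_j$ and $\tau_j$ by~\eqref{param} from
$$
\beta_1=e^{-\ell_0}/4,\qquad\beta_j=\tau_{j-1}^2\quad(2\le j\le r).
$$
This part is needed only for claim $(c)$, so $\ell=\ell_0$. Suppose that $\Gamma>3600\tau_r^{-2}$. Then $\tau_j^2s\ge1$ for all $j$.

Fix $k\in[s/2,2s]$. Let $I_j$ be the set $I$ for the system of stage $j$ at level $\lambda_j$. All these sets are functions of the tree and the sampled items. Put $\delta_j=\Pr\{|I_j|<\tau_jb\}$, and apply Lemma~\ref{lemPlant} to the system of stage $j$ with $J=1$ and $A'_o=A_o$.

For $j=1$ we have $A_o=G$, so $\delta_1\le\beta_1$. Let $j\ge2$. If the single element $n$ of $U$ lies in $I_{j-1}$, then adding $m$ copies of step $n$ changes no output of the first $j-1$ stages. This means that $Z_k+mY\in A_o$. Consequently,
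$$
\tau_{j-1}\Pr\{|I_{j-1}|\ge\tau_{j-1}b,\ |I_j|<\tau_jb\}\le\beta_j,
$$
and so $\delta_j\le\delta_{j-1}+\tau_{j-1}$. It follows that $\delta_r\le\beta_1+2\tau_1\le e^{-\ell}/2$.

On the event of acceptance, $I_r$ is the set $I$ of the accepting system at level $\lambda_r$. Hence that system has $Q_k\{|I|<\tau_rb\}\le1/2$ whenever $P_k>e^{-\ell}$. Lemma~\ref{lemLoop} now gives a contradiction. Therefore $\Gamma\le3600\tau_r^{-2}\le\tau_r^{-3}$. Finally,
$$
\ln\tau_j^{-3}=12mC_1L\,\tau_{j-1}^{-2}\le\tau_{j-1}^{-3}\quad(j\ge2),\qquad\ln\tau_1^{-3}=O(L).
$$
Thus $\Ln^{(r)}\Gamma=O(L)$, uniformly in $r$.

\emph{Step 3: if $\Gamma<\Gamma_0$ and $s/c\ge10\Gamma_0$, every strategy has $N=\Omega(s\Gamma)$.}
Let one step be a batch of $\rho=\lceil9\Gamma_0/\Gamma\rceil\le10\Gamma_0/\Gamma$ items. Put $s'=\lfloor s/\rho\rfloor$ and $c'=\lceil c/\rho\rceil+1$. Since $c/\rho\ge s\ell/(10\Gamma_0c)\ge\ell$, we have $\ell\le c'\le2c/\rho$ and
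$$
s'\ell/c'^2\ge\rho\Gamma/8\ge\Gamma_0.
$$
In particular, $s'\ge\Gamma_0$ is large. Also $\rho s'\le s$, $\rho(s'+c')\ge s+c$ and $\rho(s'+c'+m)\le3s$. So Step 2(i) applies with $s'$ and $c'$, and it gives $N=\Omega(s')=\Omega(s\Gamma)$.

\emph{Step 4: assembling the bounds.}
For $(a)$ and $(b)$, by Step 1 it remains to prove $N=\Omega(s\ln(1+\Gamma))$. First let $\ell\le c$. If $\Gamma\ge\Gamma_0$, use Step 2(ii) or 2(iii). If $\Gamma<\Gamma_0$, use Step 3 when $s/c\ge10\Gamma_0$. When $s/c<10\Gamma_0$, we have $s\Gamma=O(s\ell/c)$, and Step 1 suffices.

Now let $\ell>c$. Then $\ln(1+\Gamma)=O(\ln(s/c)+\ell/c)$. The strategy also satisfies~\eqref{acc} with both $c$ and $\ell$ replaced by $c^*=\max\{c,\ell_0\}$. If $s/c^*\ge\Gamma_0$, Step 2 gives $N=\Omega(s\ln(s/c))$. Otherwise $\ln(s/c)=O(1)$. Together with Step 1, this proves $(a)$ and $(b)$.

For $(c)$, replace $c$ by $\max\{c,\ell_0\}$. Multiplying $x$ by a constant changes $\Ln^{(r)}x$ by at most an additive constant, uniformly in $r$. So Step 2(iv) and Step 3 prove the claim, except when $s/c<10\Gamma_0$. In that case $T_r=O(1)$, and at least one test is needed.
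\end{proof}

\subsection{Two non-adaptive designs}
Let $f$ be any non-constant channel. Choose $\n^*$ with $f(\n^*)\ne f(\boldsymbol 0)$ and with the smallest possible sum of coordinates, which we denote by $u$. A test in which fewer than $u$ defectives transmit has output $f(\boldsymbol 0)$.

The first design extends the weight decision rule of~\cite{dpsv}.

\begin{lemma}\label{lemWeight}
Let $s$ be large. Let each item independently receive a uniformly random symbol with probability $p=q^{-u}/(12s)$ and be silent otherwise. Let $w(k)$ be the probability that the output differs from $f(\boldsymbol 0)$ when there are $k$ defectives. Then $w$ is non-decreasing on $[0,3s]$, and $w(k+1)-w(k)=\Omega(1/s)$ for $s/2\le k\le3s$.
\end{lemma}
\begin{proof}
Let $B$ be the number of transmitting items among $k\le3s$ defectives. Suppose that one more defective transmits. If $B=u-1$, the output changes from $f(\boldsymbol 0)$ to $f(\n^*)$ with probability at least $q^{-u}$. A change to $f(\boldsymbol 0)$ requires $B\ge u$. Since $kp\le q^{-u}/4$,
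$$
w(k+1)-w(k)\ge p\big(q^{-u}\Pr\{B=u-1\}-\Pr\{B\ge u\}\big)\ge\frac{q^{-u}}2\binom k{u-1}p^u.
$$
Both claims follow.
\end{proof}

The second design hashes the items into buckets, as in~\cite{bsh}, and applies a random code to the buckets.

\begin{lemma}\label{lemCode}
Let $s$ be large, $1\le c\le s/100$ and $\ell\ge1$. There is a non-adaptive design with $O(s\ln(s/c)+s\ell/c)$ tests and an estimate $\hat k$ of $k=|\S|$ with the following properties. Always $0\le\hat k\le k$. If $s/4\le k\le4s$, then $\hat k>k-c$ with probability at least $1-e^{-\ell}$. For $c=1$, with the same probability, the defectives lie in distinct buckets and the decoder finds these buckets.
\end{lemma}
\begin{proof}
Place the items independently and uniformly into $n=\lceil200s^2e^{8\ell/c}/c\rceil$ buckets. In each test, each bucket independently receives a uniformly random symbol with probability $1/s$ and is silent otherwise. Items act as their buckets do. Let $\ba$ be the vector of the numbers of defectives in the buckets. The decoder finds a vector of smallest total that produces the observed outputs, and $\hat k$ is its total. Clearly $\hat k\le k$.

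Let $s/4\le k\le4s$. Call a bucket \emph{single} if it holds exactly one defective. If there are at most $k-c/2$ single buckets, then at least $h=\lceil c/4\rceil$ defectives fall into buckets that are already occupied. The probability of this is at most
$$
\binom kh\Big(\frac kn\Big)^h\le\Big(\frac{64es^2}{cn}\Big)^h\le e^{-2\ell}\le\frac{e^{-\ell}}2.
$$

Assume that there are more than $k-c/2$ single buckets. Consider a vector $\ba'$ of total at most $k$ that vanishes on exactly $d\ge c/2$ single buckets. After one unit is removed from each of the other single buckets, fewer than $2d$ units of $\ba'$ remain. So the number of such vectors is at most
$$
\binom{4s}{d}\binom{n+2d}{2d}=(n/c)^{O(d)}.
$$
At least $k/2-c/2\ge s/10$ single buckets have an entry of $\ba'$ that is at most $1$. There are $\Omega(ds^{u-1})$ sets of $u$ such buckets that include a bucket where $\ba'$ vanishes. Suppose that a test assigns the symbols of $\n^*$ to one of these sets, and silence to all other buckets in the supports of $\ba$ and $\ba'$. Then its output is $f(\n^*)$ on $\ba$ and $f(\boldsymbol 0)$ on $\ba'$. These events are disjoint, and each has probability at least $(qs)^{-u}(1-1/s)^{8s}$. Hence one test separates $\ba$ from $\ba'$ with probability $\Omega(d/s)$.

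With $O(s\ln(n/c))=O(s\ln(s/c)+s\ell/c)$ tests, the probability that some such $\ba'$ is not separated is at most
$$
\sum_{d\ge c/2}(n/c)^{-20d}\le\frac{e^{-\ell}}{8s}.
$$
Here we used $(n/c)^c\ge(s/c)^{2c}e^{8\ell}\ge s^2e^{8\ell}$. Summing over $k$, we can fix the code so that this failure has probability at most $e^{-\ell}/2$ for every $k\in[s/4,4s]$.

Any vector of total at most $k-c$ vanishes on more than $c/2$ single buckets. So $\hat k>k-c$ unless one of the two failures occurs. For $c=1$, all occupied buckets are then single, and every $\ba'\ne\ba$ of total at most $k$ vanishes on one of them. So the decoder returns $\ba$.
\end{proof}

\subsection{Proof of Theorem~\ref{thUpper}}
\begin{proof}[Proof of claim $(a)$]
Let $\ell$ be a large constant multiple of $\ln(1/\e)$. Put $\Gamma=s\ell/c^2$, and let $\Gamma_1$ be a large constant. It suffices to achieve error probability $O(e^{-\ell/800})$ with $O(s\ln(1+\Gamma)+s\ell/c)$ tests.

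\emph{Case 1: $\Gamma\le\Gamma_1$.} Use independent tests from Lemma~\ref{lemWeight}. Compare the fraction of outputs different from $f(\boldsymbol 0)$ with $(w(s)+w(s+c))/2$. By Hoeffding's inequality, $O(s^2\ell/c^2)=O(s\ln(1+\Gamma))$ tests suffice.

\emph{Case 2: $\Gamma>\Gamma_1$ and $\ell\Gamma>c$.} Then $\Gamma^2>s/c$. Use Lemma~\ref{lemCode} with the gap $\min\{c,\lfloor s/100\rfloor\}$, and accept $H_0$ if $\hat k\le s$. This takes $O(s\ln\Gamma+s\ell/c)$ tests.

\emph{Case 3: $\Gamma>\Gamma_1$ and $\ell\Gamma\le c$.} Split the items independently and uniformly into $R=2\lceil s/\Gamma\rceil\le4c^2/\ell$ groups. Put $g=\lfloor s/R\rfloor\in[\Gamma/5,\Gamma/2]$. In each group, apply Lemma~\ref{lemCode} with $(g,1,10\ln g)$ in place of $(s,c,\ell)$. This takes $O(Rg\ln g)=O(s\ln\Gamma)$ tests. Let $\hat k\le k$ be the sum of the estimates.

Let $s/2\le k\le3s$. Suppose first that a group contains a Poisson number $X$ of defectives, with mean $x=k/R\in[g/2,3g+3]$. Let $D\in[0,X]$ be the amount by which the estimate falls short of $X$. Then $\Pr\{D\ne0\}\le g^{-10}+e^{-\Omega(g)}$, and the Cauchy--Schwarz inequality gives
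$$
\E[D^2e^{D/g}]\le\big(\Pr\{D\ne0\}\,\E[X^4e^{2X/g}]\big)^{1/2}=O(g^{-3})\le1.
$$
Hence, for all real $x$ in this range, $\eta(x)\eq\E D$ satisfies
$$
\eta(x)\le1,\qquad|\eta'(x)|=\frac{|\E[D(X-x)]|}{x}\le\frac12,\qquad
\E e^{\theta(D-\eta(x))}\le e^{\theta^2}\quad(|\theta|\le1/g).
$$
Apply Chernoff's bound with $\theta=\pm\ell/(40c)$. The sum of $R/2$ independent copies of $D$ deviates from its mean by $c/10$ or more with probability at most $2e^{-\ell/800}$.

The true numbers of defectives in the groups are independent Poisson variables conditioned on having sum $k$. For an event that depends on only half of the groups, this conditioning increases the probability by at most the factor
$$
\frac{\max_j\Pr\{\mathrm{Pois}(k/2)=j\}}{\Pr\{\mathrm{Pois}(k)=k\}}=O(1).
$$
Apply this to both halves. With probability $1-O(e^{-\ell/800})$, the estimate $\hat k$ is within $c/5$ of $F(k)\eq k-R\eta(k/R)$.

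Accept $H_0$ if $\hat k\le F(s)+c/4$. Since $F'\ge1/2$ on $[s/2,3s]$, this rule has the required error probability for $k\ge s/2$. For $k<s/2$ it never errs, because $\hat k<s/2\le s-R\le F(s)$.
\end{proof}

\begin{proof}[Proof of claim $(b)$]
Constants may now depend on $\e$. By claim $(a)$, we may assume that $c<\sqrt s$ and $r\ge2$. We may also assume that $r$ is finite, since $T_r=T_\infty$ for large $r$.

\emph{Simulating the collision channel.}
We use known defectives as helpers, an idea familiar from threshold group testing~\cite{dam}. Choose $\n$ and $h$ with $n_h\ge1$ and $f(\n)\ne f(\n+m\be_h)$. Keeping the other coordinates fixed, take $n_h$ as large as possible, which can be done by regularity.

Suppose that we know $n_1+\dots+n_q+m$ disjoint \emph{helper} pools, each with exactly one defective. Let another pool, with $j$ defectives, send the symbol $h$ in four tests, in which the helpers contribute
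$$
\n,\qquad\n+m\be_h,\qquad\n-\be_h,\qquad\n+(m-1)\be_h.
$$
The first two outputs differ if and only if $j=0$. If $j\ge1$, the last two differ if and only if $j=1$. So we learn $\min\{j,2\}$.

In the first stage, use $O(1)$ tests from Lemma~\ref{lemWeight} to separate $|\S|\le s/2$ from $|\S|\ge s$ with error probability $\e/5$. Accept $H_0$ if the answer is the former. It remains to treat $s/2\le|\S|\le3s$.

Set each item aside with probability $g/s$, where $g$ is a large constant. With probability at least $1-\e/5$, between $g/4$ and $4g$ defectives are set aside. In the first stage, apply Lemma~\ref{lemCode} to these items with $(g,1,\ln(5/\e))$ in place of $(s,c,\ell)$. When it succeeds, it counts these defectives and finds enough helpers among a constant number of buckets.

The helpers are not yet known during the first stage. We therefore repeat each pool of that stage with all assignments of symbols and silence to these buckets, which costs a constant factor. From now on we work with the collision channel on the items that were not set aside.

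\emph{One reducing stage.}
Suppose that the remaining items contain at most $\sigma$ defectives, where $\sigma\ge1$, and let $y\ge2$. Hash them into $\lceil\sigma e^{4y}\rceil$ buckets. Perform two series of $\lceil36\sigma y\rceil$ tests, each of which includes each bucket independently with probability $1/(2\sigma)$.

Decode as in the definite defectives algorithm~\cite{abj}. Discard the buckets that appear in a test of the first series with output $0$. If a bucket is the only surviving bucket of a test of the second series with output $1$, it holds exactly one defective. Count and remove all such buckets.

An empty bucket survives with probability at most $(1-1/(4\sigma))^{36\sigma y}\le e^{-9y}$. So, except with probability $2e^{-5y}$, at most $2\sigma$ buckets survive in total. In that case a test of the second series isolates a given surviving bucket with probability at least $1/(8\sigma)$. A given defective shares its bucket with another one with probability at most $e^{-4y}$. Altogether, it stays uncounted with probability at most $2e^{-4y}+2e^{-5y}\le e^{-3y}$. By Markov's inequality, at most $\sigma e^{-2y}$ defectives remain, except with probability $e^{-y}$.

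\emph{The whole strategy.}
Put
$$
\sigma_1=3s,\qquad y_1=\max\Big\{\ln\frac{10}\e,\ \Ln^{(r)}\frac s{c^2}\Big\},\qquad
\sigma_{j+1}=\sigma_je^{-2y_j},\qquad y_{j+1}=e^{y_j}.
$$
For $j=1,\dots,r-1$, perform a reducing stage with parameters $\sigma_j$ and $y_j$. If some $\sigma_j$ is less than $1$, stop and decide from the count. The total failure probability is at most $\sum_je^{-y_j}\le\e/5$. Since $\sigma_{j+1}y_{j+1}=\sigma_je^{-y_j}$, we have $\sum_{j\le r}\sigma_jy_j=O(sy_1)=O(T_r)$.

Before the last stage, some number $k_0$ of defectives have been counted, and at most $\sigma_r$ remain. Accept $H_1$ if $k_0>s$. Otherwise, accept $H_0$ if $k_0+\sigma_r<s+c$.

In the remaining case, put $s'=\max\{s_0,\lceil\sigma_r\rceil\}$ and add $s'-(s-k_0)$ fictitious defectives. Apply claim $(a)$ for the disjunctive channel with parameters $s'$, $c$ and $\e/5$. Since $y_r\ge\Ln(s/c^2)$, this takes $O(\sigma_ry_r)$ tests. The five error probabilities add up to at most $\e$.
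\end{proof}

\section{Conclusion}\label{secFinal}
For large $s$, large populations and at most $3s$ defectives, we have found the order of the number of non-adaptive tests for the size test over every non-constant regular channel. We have shown that feedback changes this order only for channels that detect collisions. For those channels and fixed error probability, we have determined the order for every number of stages.

Several questions remain. For channels that detect collisions, we have not determined the dependence on $\e$ when $r\ge2$. Our constants depend on the channel, so thresholds or alphabets that grow with $s$ are not covered. Populations smaller than $Cs^2/\e$ are not covered by the lower bounds. Finally, the lower bounds remain valid if independent noise is applied to the outputs, since a strategy can simulate the noise. It would be interesting to know which noisy channels still benefit from feedback.

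\end{document}
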